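\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb,mathtools}
\usepackage{microtype}
\usepackage{enumitem}

\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hom}{\mathrm{Hom}}
\newcommand{\EqvCont}{\mathrm{EqvCont}}
\newcommand{\SkNet}{\mathsf{SkNet}}
\newcommand{\Cut}{\mathsf{Cut}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Any-Dimensional Equivariant Deep Learning:\\
Sketch Networks and Universal Approximation across All Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Any-Dimensional Equivariant Deep Learning}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We prove universal approximation theorems for equivariant networks whose inputs and outputs both grow, with one list of weights and one error bound for all sizes. This settles a problem left open by Yao, Levin and D\'iaz, who treated scalar outputs. We regard size changes as arrows of a category and compile a fixed-size network into a natural transformation, using a random sketch and its adjoint. The resulting networks are universal for sets, point clouds and tensors of any order, under duplication, zero-padding and orthogonal embeddings. With one convex projection layer they are universal in the cut norm, including on sparse graphs with unbounded graphon limits, where all feed-forward graph networks of bounded order and depth fail. For arbitrary consistent sequences with Euclidean outputs, we determine exactly when a universal class exists.
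\end{abstract}

\section{Introduction}\label{sec:intro}

A model for sets, graphs or tensors should run on inputs of every size with the same weights. Any-dimensional learning \cite{LD,LMDV} makes this precise. Inputs of different sizes are identified by duplicating or zero-padding their entries, and a continuous model that respects these identifications is a single map between infinite-dimensional limit spaces. Universality then means approximation for all sizes at once. Yao, Levin and D\'iaz established it for invariant models and left two problems open \cite[Sect.~5]{YLD}: universality for \emph{equivariant} models, whose outputs grow with their inputs, and universality for limits of \emph{sparse} graphs. The first concerns every task with a prediction per node, edge or particle. The usual tools do not reach it. An equivariant map is not a function on the orbit space, where the Stone--Weierstrass theorem is applied, and the limit group has no Haar probability measure to average over.

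We settle the first problem, and the second for the $L^p$ theory of sparse graph limits \cite{BCCZ}. The idea comes from Maruyama's category-equivariant networks \cite{Maruyama}. There, equivariance is naturality, and arbitrary objectwise maps $g$ are compiled into a natural transformation $R\circ g_\downarrow\circ\Delta$. The lift $\Delta$ transports the input along all arrows, $g$ acts on each transported copy, and a natural retraction $R$ collects the results. That theory assumes the retraction and controls finitely many objects at a time. We need all objects at once. We therefore lift along \emph{random maps to one fixed size}, which are only approximately arrows, and take for $R$ the \emph{adjoint} of the lift. Table~\ref{tab:cases} lists the cases covered.

\begin{table}[h]
\centering
\caption{Size changes and the sketches that make them universal.}
\renewcommand{\arraystretch}{1.15}
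\setlength{\tabcolsep}{4pt}
\begin{tabular}{llll}
\hline
\textbf{Typical data} & \textbf{Arrows} & \textbf{Norm} & \textbf{Sketch}\\
\hline
measures, point clouds, kernels & duplication & $L^p$ & sampling\\
sequences, weighted networks & zero-padding & $\ell_p$ & centred hashing\\
matrices, tensors & linear isometries & Frobenius & Gaussian\\
dense and sparse graphs & duplication & cut & projection, sampling\\
\hline
\end{tabular}
\label{tab:cases}
\end{table}

Our results are the following.
\begin{enumerate}
\item Networks of the form sketch, ReLU network, adjoint sketch are exactly natural and Lipschitz uniformly in the size. They approximate every continuous equivariant map on every set that is compact modulo symmetry (Theorem~\ref{thm:main}). Suitable sketches exist for all tensor orders (Theorem~\ref{thm:tensors}).
\item One convex projection in front of such a network gives a polynomial-time architecture that is continuous and universal in the cut norm. On dense graphs the projection can be dropped. As soon as the edge density may tend to zero, no feed-forward graph network of bounded order and depth can replace it (Theorem~\ref{thm:graphs}).
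\item For arbitrary consistent sequences with Euclidean outputs, we give a necessary and sufficient condition for a universal class to exist. For general output norms, equivariant universality can be impossible (Theorem~\ref{thm:exist}).
\end{enumerate}

Equivariant universality at a fixed or bounded size is well understood \cite{Yarotsky,KP,MaeharaNT}. Across sizes, the closest works are \cite{YLD} and the graphon networks of Herbst and Jegelka \cite{HJ}, whose universality theorems concern invariant functions. The latter networks are universal in $L^p$ but discontinuous in the cut norm. Equivariant results exist for maps of a measure and a token \cite{PW,FHP} and for particular random graph models \cite{KBV}. Rooted homomorphism densities are analysed at a single graphon in \cite{LSz}, and their use on graphons is suggested in \cite{MaeharaNT}. On sparse graphs, \cite{AGL} treats the functions accessible to message passing. Random maps between sizes, including sampling and binning, are used by Levin and Chandrasekaran \cite{LC} to obtain sketching and generalization rates, and averaging a network over sampled tuples goes back to Janossy pooling \cite{Janossy}. Cai and Wang \cite{CW} smooth a dense graph before applying a graph network. What we add is uniform approximation of all continuous equivariant maps by exactly natural models. Further borrowed tools are credited where they appear.

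Section~\ref{sec:nets} introduces sketch networks. Section~\ref{sec:uat} states the theorems and outlines the main argument, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:general} proves the general theorems, and Appendix~\ref{app:special} treats sets, tensors and graphs.

\section{Any-Dimensional Equivariant Neural Networks}\label{sec:nets}

We write $[n]=\{1,\dots,n\}$, $\mathfrak S_n$ for the symmetric group, and $L^*$ for the adjoint of a linear map between Hilbert spaces.

\begin{definition}[Size category]
Let $\preceq$ be a directed partial order on the positive integers. Let $G$ be a group that is the union of subgroups $G_n$ with $G_n\subseteq G_N$ for $n\preceq N$. The \emph{size category} $\C$ has the positive integers as objects, $\Hom(n,N)=G_N$ for $n\preceq N$, and no other arrows. Composition is multiplication in $G$. The unit of $G$, regarded as an arrow $n\to N$, is denoted by $\iota$.
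\end{definition}

Thus an arrow enlarges an object and then relabels it.

\subsection{Feature functors and universality}

\begin{definition}[Feature functors and models]
A \emph{feature functor} is a functor $Z$ from $\C$ to finite-dimensional real normed spaces and linear isometries. It is \emph{Euclidean} if the norms come from inner products. We regard $Z(n)$ as a subspace of $Z(N)$ via $Z(\iota)$ and let $Z_\infty$ be the completion of $\bigcup_nZ(n)$. The group $G$ acts on $Z_\infty$ by linear isometries, and we abbreviate $Z(w)z$ to $wz$.

A \emph{model} from $X$ to $Y$ is a natural transformation, that is, a family of possibly nonlinear maps $\Psi_n:X(n)\to Y(n)$ with
\[
\Psi_N\circ X(w)=Y(w)\circ\Psi_n\qquad\text{for every }w:n\to N,
\]
which extends continuously to $X_\infty$. Equivalently, it is a continuous $G$-equivariant map $\Psi:X_\infty\to Y_\infty$ with $\Psi(X(n))\subseteq Y(n)$ for all $n$.
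\end{definition}

In the language of \cite{LMDV,YLD}, these are normed consistent sequences and continuously transferable maps. Direct sums carry the $\ell_2$-sum of the norms. The basic Euclidean examples, for each order $k\ge0$, are as follows.
\begin{itemize}
\item \emph{Duplication.} Here $\preceq$ is divisibility and $G_n=\mathfrak S_n$ permutes the $n$ equal subintervals of $[0,1)$. The space $\mathsf D^k(n)=\R^{[n]^k}$ consists of step functions in $L^2([0,1)^k)$, so $\|z\|^2=n^{-k}\sum_iz_i^2$.
\item \emph{Zero-padding.} Here $\preceq$ is $\le$, $G_n=\mathfrak S_n$, and $\mathsf P^k(n)=\R^{[n]^k}\subseteq\ell_2(\N^k)$.
\item \emph{Orthogonal embedding.} Here $\preceq$ is $\le$, $G_n=\mathrm O(n)$, and $\mathsf O^k(n)=(\R^n)^{\otimes k}$ with the Frobenius norm.
\end{itemize}

\begin{definition}[Universality]
A nonempty $G$-invariant set $K\subseteq X_\infty$ is \emph{orbit-compact} if every sequence in $K$ has a subsequence $(x_i)$ for which $h_ix_i$ converges in $K$ for some $h_i\in G$. Let $\EqvCont(K,Y)$ be the space of continuous equivariant maps $K\to Y_\infty$. A class of maps $X_\infty\to Y_\infty$ is \emph{universal} if, for every orbit-compact $K$, every $\Phi\in\EqvCont(K,Y)$ and every $\eps>0$, it contains a map $\Psi$ with
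\[
\sup_{x\in K}\|\Psi(x)-\Phi(x)\|\le\eps .
\]
\end{definition}

For scalar outputs this is the notion of \cite{YLD}.\footnote{Their orbit space comes from the pseudometric $\inf_{h\in G}\|hx-x'\|$ on $X_\infty$. This is complete, because a rapidly Cauchy sequence can be aligned term by term. Hence preimages of compact sets in the orbit space are orbit-compact.} An orbit-compact set may contain inputs of all sizes and is usually not compact. The target need only be defined on $K$.

\subsection{Linear layers: sketches and their adjoints}

A sketch sends an object of any size to a random object of size $m$. If $m$ is much larger than the size of the object, the result should be almost an enlarged and relabelled copy.

\begin{definition}[Sketch]\label{def:sketch}
Let $X,Y$ be Euclidean feature functors. A \emph{sketch} for $(X,Y)$ provides, for each $m$, probability spaces $\Omega^m_n$ and measure-preserving maps $w^\sharp:\Omega^m_N\to\Omega^m_n$, contravariantly functorial in $w:n\to N$. For $Z\in\{X,Y\}$, these define the \emph{bundle functor}
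\[
Z_\downarrow(n):=L^2(\Omega^m_n;Z(m)),\qquad Z_\downarrow(w)f:=f\circ w^\sharp .
\]
The sketch also provides linear \emph{lifts} $\Delta_Z:Z(n)\to Z_\downarrow(n)$. We put $R_Z:=\Delta_Z^*$ and require:
\begin{itemize}[leftmargin=3em]
\item[\textup{(Nat)}] $\Delta_Z:Z\Rightarrow Z_\downarrow$ and $R_Z:Z_\downarrow\Rightarrow Z$ are natural.
\item[\textup{(Bd)}] $\|\Delta_Z\|\le C$ for a constant $C\ge1$ independent of $n$ and $m$.
\item[\textup{(Arr)}] For every $n$ and $\theta>0$ there are $m\succeq n$ and arrows $w_\omega:n\to m$, $\omega\in\Omega^m_n$, such that for both $Z=X$ and $Z=Y$ the map $\omega\mapsto Z(w_\omega)$ is measurable and
\[
\E\,\|(\Delta_Zz)(\omega)-w_\omega z\|^2\le\theta^2\|z\|^2\qquad(z\in Z(n)).
\]
\end{itemize}
\end{definition}

By taking adjoints, naturality of $R_Z$ is equivalent to
\begin{equation}\label{eq:cond}
\E[\Delta_Zz\mid w^\sharp]=\big(\Delta_ZZ(w)^*z\big)\circ w^\sharp\qquad(w:n\to N,\ z\in Z(N)).
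\end{equation}

\subsection{Sketch networks and the projection layer}

\begin{definition}[Sketch network]
Given $m$ and a bounded ReLU network $g:X(m)\to Y(m)$, let $g_\downarrow f:=g\circ f$. The \emph{sketch network} with core $g$ is
\[
\Psi:=R_Y\circ g_\downarrow\circ\Delta_X .
\]
The class of all sketch networks is denoted by $\SkNet(X,Y)$.
\end{definition}

No symmetry is imposed on $g$. The factor $g_\downarrow$ is natural for every $g$, since postcomposition commutes with precomposition. Hence $\Psi$ is a model, with Lipschitz constant at most $C^2\,\mathrm{Lip}(g)$ at every size.\footnote{Write $(\Delta_Yy)(\omega)=S_\omega y$. Then $\Psi(x)=\E[S_\omega^*g((\Delta_Xx)(\omega))]$ and $\E\|S_\omega\|^2\le C^2\dim Y(n)$. So the average of $q$ independent draws has mean square error at most $C^2\sup\|g\|^2\dim Y(n)/q$.}

Graphs require a weaker norm. For $A\in\mathsf D^2(n)$, the cut norm is $\|A\|_\square=n^{-2}\max_{S,T\subseteq[n]}|\sum_{S\times T}A_{ij}|$. Let $\mathcal M_n$ be the max-norm ball \cite{SS}, the compact convex symmetric set of matrices $(\langle u_i,v_j\rangle)_{i,j\le n}$, where $u_i,v_j$ are Hilbert space vectors of norm at most one. Using the inner product and norm $\|\cdot\|_2$ of $\mathsf D^2(n)$, put
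\[
\|A\|_*:=\max_{W\in\mathcal M_n}\langle A,W\rangle\le\|A\|_2 .
\]
Grothendieck's inequality gives $\|A\|_\square\le\|A\|_*\le8\|A\|_\square$ \cite{AN}.

\begin{definition}[Projection layer]
Let $\Cut$ be the functor $\mathsf D^2$ with the norm $\|\cdot\|_*$. For $r>0$, the \emph{projection layer} $\Pi_r:\Cut(n)\to\mathsf D^2(n)$ is
\[
\Pi_rA:=\operatorname*{arg\,min}_{W\in r\mathcal M_n}\|A-W\|_2 .
\]
We write $J:\mathsf D^2\Rightarrow\Cut$ for the identity on matrices, a $1$-Lipschitz model.
\end{definition}

Lemma~\ref{lem:proj} shows that $\Cut$ is a feature functor and that $\Pi_r$ is a model. Computing $\Pi_r$ means minimizing a convex quadratic over positive semidefinite $2n\times2n$ matrices with diagonal at most one. This takes polynomial time for any fixed accuracy.

The space $\Cut_\infty$ contains all integrable kernels. We represent a graph by its \emph{normalized adjacency matrix}, the adjacency matrix divided by the mean of its entries. Any sequence of sparse graphs that converges in the cut metric of \cite{BCCZ} generates, together with its limit, an orbit-compact set. The set of all \emph{graphons}, the symmetric $[0,1]$-valued kernels, is also orbit-compact \cite[Thm.~9.23]{Lovasz}.\footnote{The cut metric is an infimum over all measure-preserving bijections of $[0,1)$. For integrable kernels it equals the infimum over $G$, since permutations of equal intervals are weakly dense among these bijections \cite{Halmos}.}

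\section{Any-Dimensional Equivariant Universal Approximation}\label{sec:uat}

Our main theorem needs no assumption beyond Definition~\ref{def:sketch}.

\begin{theorem}[Any-dimensional equivariant universal approximation]\label{thm:main}
If the Euclidean feature functors $X,Y$ have a sketch, then $\SkNet(X,Y)$ is a universal class of Lipschitz models.
\end{theorem}

\begin{theorem}[Sets and tensors]\label{thm:tensors}
Let $X$ and $Y$ be finite direct sums of functors from one of the families $(\mathsf D^k)_k$, $(\mathsf P^k)_k$, $(\mathsf O^k)_k$. Then $(X,Y)$ has a sketch, so $\SkNet(X,Y)$ is universal.

In the first two families, each summand may instead carry an $L^p$ or $\ell_p$ norm with its own $1\le p<\infty$. The models $M^{-1}\circ\Psi\circ M$ are then universal, where $\Psi$ is a sketch network and $M$ applies $t\mapsto\operatorname{sgn}(t)|t|^{p/2}$ entrywise.
\end{theorem}

For graphs we need two more notions. The \emph{rooted homomorphism density} of a simple graph $F$ on $[m]$ with $l$ roots sends a graphon $W$ to the function
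\[
(\xi_1,\dots,\xi_l)\longmapsto\int\prod_{st\in E(F)}W(\xi_s,\xi_t)\,d\xi_{l+1}\cdots d\xi_m .
\]
A \emph{feed-forward graph network} has a bounded number of layers, acting on tensors in $\R^{[n]^k}$ of bounded order with any number of channels. Each layer is either affine and $\mathfrak S_n$-equivariant, or applies one function to the channels at every index tuple. The layers may depend arbitrarily on $n$. This includes message passing and the higher-order networks of \cite{Maron,HJ}.

\begin{theorem}[Dense and sparse graphs]\label{thm:graphs}
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $X,Y$ be finite direct sums of copies of $\Cut$ and of functors $\mathsf D^k$. Let $X',Y'$ be obtained by replacing $\Cut$ with $\mathsf D^2$, and let $\Pi_r$ and $J$ act as the identity on the other summands. The maps
\[
J\circ\Psi\circ\Pi_r,\qquad r>0,\quad\Psi\in\SkNet(X',Y'),
\]
form a universal class of uniformly continuous models from $X$ to $Y$.
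\item Let $K\subseteq\Cut_\infty$ be an orbit-compact set of graphons, and let $Y$ be $\mathsf D^l$ or $\Cut$. Every $\Phi\in\EqvCont(K,Y)$ is a uniform limit of linear combinations of rooted homomorphism densities.
\item For every sequence $\rho_n\to0$ there is a family of simple graphs, of edge density at least $\rho_n$ at size $n$, whose normalized adjacency matrices lie in one orbit-compact subset of $\Cut_\infty$ and which has the following property. Every feed-forward graph network has worst-case error at least $1/4$ on this family for the fraction of edges in a maximum cut, although that fraction extends to a Lipschitz model from $\Cut$ to $\R$.
\end{enumerate}
\end{theorem}

Finally we drop the sketch and allow any size category. For $x\in X_\infty$, let
\[
Y[x]:=\{y\in Y_\infty:\ h_ix\to x\text{ implies }h_iy\to y\text{ for all sequences }(h_i)\text{ in }G\}.
\]
The \emph{fibre condition} (F) states that $Y[x]\subseteq Y(n)$ for all $n$ and all $x\in X(n)$. For Euclidean $Y$, a nonempty finite set $T\subseteq X(n)\times Y(n)$ and $\beta>0$, define the \emph{template map}\footnote{This minimax formula is modelled on Kirszbraun's extension theorem, whose equivariant version is proved in \cite{CSS}. The supremum over an orbit is as in max filtering \cite{CIMP}.}
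\[
\Theta_{T,\beta}(x):=\operatorname*{arg\,min}_{y\in Y_\infty}\ \sup_{(a,b)\in GT}\big(\|y-b\|^2-\beta\|x-a\|\big).
\]

\begin{theorem}[Existence of universal classes]\label{thm:exist}
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $X$ be any feature functor and $Y$ any Euclidean one. Template maps are continuous, equivariant and universal. A universal class of models exists if and only if \textup{(F)} holds, and then the template maps form one.
\item There is a pair $X,Y$ satisfying \textup{(F)}, with $Y$ not Euclidean, for which even the class of all continuous equivariant maps $X_\infty\to Y_\infty$ is not universal.
\end{enumerate}
\end{theorem}

\paragraph{Proof outline of Theorem~\ref{thm:main}.}
Fix $K$, $\Phi$ and $\eps$.

\emph{Step 0 (Orbit-compactness).} The target is Lipschitz up to an additive error: $\|\Phi(x)-\Phi(x')\|\le\eps+\Lambda\|x-x'\|$ on $K$.

\emph{Step 1 (Templates).} Up to symmetry and a small error $\eta$, the graph of $\Phi$ consists of finitely many pairs $(a,b)$ of one size $n$.

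\emph{Step 2 (The core).} At any size $m\succeq n$, one ReLU network sends inputs near $wa$ to outputs near $wb$, for all templates and all arrows $w:n\to m$. Its stability constant depends on neither $m$ nor $\eta$.

\emph{Step 3 (The adjoint is almost a retraction).} For suitable $m$, the lift of a template is close to its image under a random arrow, and the adjoint undoes that arrow up to an error $\eta$. Naturality carries both facts to every larger size.

\emph{Step 4 (Conclusion).} The error on $K$ is at most $7C\eps+O(\eta)$, with an implied constant independent of $\eta$.

\section{Conclusion}\label{sec:conclusion}

We have shown that a fixed-size network placed between a sketch and its adjoint approximates continuous equivariant maps at all sizes simultaneously. The same argument covers duplication, zero-padding and orthogonal embeddings. For graphs it reveals a dividing line. Feed-forward networks suffice in the dense regime and fail in the sparse one, where a single convex layer restores universality.

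The theorems are qualitative, and the sketch size they require may be large. Optimal rates for Lipschitz targets remain open. Our sparse graph results concern cut-norm limits, and we do not give an efficient architecture for limits of bounded-degree graphs. Template maps involve a supremum over the limit group, so Theorem~\ref{thm:exist} decides existence and makes no claim about computation.

\appendix

\section{Proofs of the General Approximation Theorems}\label{app:general}

We approximate relations as well as maps, since this is needed for graphs. Give $X_\infty\times Y_\infty$ the maximum norm and the diagonal action. Call a subset $\Gamma$ of it \emph{$\eps$-functional} if it is orbit-compact and, for some $\Lambda\ge1$,
\begin{equation}\label{eq:functional}
\|y-y'\|\le\eps+\Lambda\|x-x'\|\qquad\text{for all }(x,y),(x',y')\in\Gamma .
\end{equation}
Steps 0--2 hold for arbitrary feature functors.

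\subsection{Proof Step 0}

\begin{lemma}[Orbit-compact sets]\label{lem:compact}
Let $K\subseteq X_\infty$ be orbit-compact.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $\eta>0$ there are $n$ and a finite $T\subseteq X(n)$ such that every point of $K$ is within $\eta$ of a point of $GT$, and conversely. In particular, $K$ is bounded.
\item Let $F$ be continuous and equivariant on an invariant set $D\supseteq K$. Then $F(K)$ is orbit-compact. For every $\eps>0$ there is $\delta>0$ such that $\|F(x)-F(x')\|\le\eps$ whenever $x\in K$, $x'\in D$ and $\|x-x'\|\le\delta$.
\item The graph of any $\Phi\in\EqvCont(K,Y)$ is $\eps$-functional for every $\eps>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Finitely many orbits in $K$ are $\eta/2$-dense in $K$. Otherwise there would be a sequence whose orbits are pairwise at distance at least $\eta/2$, contradicting orbit-compactness. Approximate one representative of each orbit within $\eta/2$ by a point of finite size. Since $\preceq$ is directed, these points lie in a common $X(n)$.

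(ii) If $h_ix_i\to x$ in $K$, then $h_iF(x_i)\to F(x)$, which gives the first claim. If the second fails, there are $x_i\in K$ and $x_i'\in D$ with $\|x_i-x_i'\|\to0$ and $\|F(x_i)-F(x_i')\|>\eps$. Pass to a subsequence with $h_ix_i\to x\in K$. Then also $h_ix_i'\to x$, so $\|F(x_i)-F(x_i')\|=\|F(h_ix_i)-F(h_ix_i')\|\to0$, a contradiction.

(iii) The graph is the image of $K$ under $x\mapsto(x,\Phi(x))$, so it is orbit-compact and bounded. With $\delta$ from (ii), take $\Lambda=\max(1,2\sup_K\|\Phi\|/\delta)$.
\qed
\end{proof}

\subsection{Proof Step 1}

Fix an $\eps$-functional set $\Gamma$ with constant $\Lambda$, and put
\[
B:=1+\sup_{(x,y)\in\Gamma}\max(\|x\|,\|y\|),\qquad \Lambda':=2B\Lambda/\eps .
\]
Let $0<\eta\le1$ satisfy $2(1+\Lambda)\eta\le\eps$. We choose $\eta$ last; note that $B$ and $\Lambda'$ do not depend on it. Lemma~\ref{lem:compact}(i) gives a finite set $T\subseteq X(n)\times Y(n)$ such that $\Gamma$ and $GT$ are within $\eta$ of each other. All points of $\Gamma\cup GT$ have norm at most $B$, and \eqref{eq:functional} gives
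\begin{equation}\label{eq:rel}
\|y-y'\|\le2\eps+\Lambda\|x-x'\|\qquad\text{for all }(x,y),(x',y')\in\Gamma\cup GT .
\end{equation}

\subsection{Proof Step 2}

\begin{lemma}[The core]\label{lem:core}
For every $m\succeq n$ there is a bounded ReLU network $g:X(m)\to Y(m)$ such that
\[
\|g(z)-wb\|\le7\eps+\Lambda'\|z-wa\|
\]
for all $z\in X(m)$, all $(a,b)\in T$ and all $w:n\to m$.
\end{lemma}

\begin{proof}
Let $\rho=\eps/\Lambda$, and let $P\subseteq GT$ be the set of all the pairs $(wa,wb)$. It is a bounded subset of a finite-dimensional space. So there are finitely many $(a_i,b_i)\in P$ such that every first coordinate in $P$ is within $\rho$ of some $a_i$. Define
\[
\phi_i(z):=\max(0,3\rho-\|z-a_i\|),\qquad
g_0(z):=\frac{\sum_i\phi_i(z)\,b_i}{\max\big(\rho,\sum_i\phi_i(z)\big)} .
\]
Then $g_0$ is continuous and compactly supported, and $\|g_0\|\le B$.

Let $(a',b')\in P$. If $\|z-a'\|\le\rho$, then $\phi_i(z)\ge\rho$ for some $i$. Hence $g_0(z)$ is a convex combination of points $b_i$ with $\|a_i-a'\|\le4\rho$, and \eqref{eq:rel} gives $\|g_0(z)-b'\|\le6\eps$. If $\|z-a'\|>\rho$, then $\|g_0(z)-b'\|\le2B\le\Lambda'\|z-a'\|$.

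Let $g$ be the piecewise affine interpolant of $g_0$ on a fine regular triangulation of $X(m)$. It is compactly supported and within $\eps$ of $g_0$ everywhere. Every continuous piecewise affine function with finitely many pieces is a ReLU network \cite[Thm.~2.1]{ABMM}.
\qed
\end{proof}

\subsection{Proof Step 3}

Choose $m$ and $w_\omega$ from (Arr) with $\theta=\eta/B$, and then $g$ from Lemma~\ref{lem:core}. For $N\succeq n$, let $\hat w:=w_{\iota^\sharp\omega}$ be the induced random arrow $n\to m$ on $\Omega^m_N$. The next lemma uses the sketch axioms only for $Y$, so the norm on $X$ may be arbitrary.

\begin{lemma}[Approximate retraction]\label{lem:retract}
Let $(a,b)\in T$ and $N\succeq n$. Let $\zeta$ be a square-integrable random element of $X(m)$, depending on $\omega\in\Omega^m_N$ and possibly on further randomness. Then
\[
\big\|R_Y\,\E[g(\zeta)\mid\omega]-b\big\|\le7C\eps+C\Lambda'\|\zeta-\hat wa\|_{L^2}+\eta .
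\]
\end{lemma}

\begin{proof}
Define $V:Y(n)\to Y_\downarrow(n)$ by $(Vy)(\omega)=w_\omega y$. Arrows act isometrically, so $V^*V=\mathrm{id}$. By (Arr), $\|\Delta_Y-V\|\le\theta$. Therefore
\[
\|R_YVb-b\|=\|(\Delta_Y-V)^*Vb\|\le\theta B=\eta .
\]
We have $\hat wb=Y_\downarrow(\iota)Vb$, so naturality gives $R_Y(\hat wb)=R_YVb$. Now $\|R_Y\|\le C$, and conditional expectation is a contraction fixing $\hat wb$. Hence the left-hand side of the claim is at most $C\|g(\zeta)-\hat wb\|_{L^2}+\eta$. Apply Lemma~\ref{lem:core} pointwise.
\qed
\end{proof}

\subsection{Proof Step 4 (last step)}

\begin{proposition}\label{prop:fit}
Let $(X,Y)$ have a sketch and let $\Gamma$ be $\eps$-functional. Then some $\Psi\in\SkNet(X,Y)$ satisfies $\|\Psi(x)-y\|\le8C\eps$ for all $(x,y)\in\Gamma$.
\end{proposition}

\begin{proof}
Let $\Psi$ have the core $g$ of Step~3. Take $(a,b)\in T$, $N\succeq n$ and $x\in X(N)$. By (Arr) and naturality of $\Delta_X$, we have $\|\Delta_Xa-\hat wa\|_{L^2}\le\eta$ on $\Omega^m_N$. By (Bd), $\zeta:=\Delta_Xx$ therefore satisfies $\|\zeta-\hat wa\|_{L^2}\le C\|x-a\|+\eta$. Lemma~\ref{lem:retract} gives
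\begin{equation}\label{eq:local}
\|\Psi(x)-b\|\le7C\eps+C\Lambda'\big(C\|x-a\|+\eta\big)+\eta .
\end{equation}
By continuity, \eqref{eq:local} holds for all $x\in X_\infty$.

Let $(x,y)\in\Gamma$. The error $\|\Psi(x)-y\|$ is $G$-invariant, so we may assume that $(x,y)$ is within $\eta$ of some $(a,b)\in T$. Then
\[
\|\Psi(x)-y\|\le7C\eps+\big(C(C+1)\Lambda'+2\big)\eta ,
\]
which is at most $8C\eps$ if $\eta$ was chosen small enough.
\qed
\end{proof}

Theorem~\ref{thm:main} follows from Proposition~\ref{prop:fit} and Lemma~\ref{lem:compact}(iii).

\subsection{Arbitrary size categories}

\begin{proof}[of Theorem~\ref{thm:exist}(a)]
\emph{Continuity and equivariance.} Write $\Theta=\Theta_{T,\beta}$ and let $E_x(y)$ be the supremum in its definition. The function $E_x(y)-\|y\|^2$ is convex and Lipschitz in $y$. Hence $E_x$ has a unique minimizer $\Theta(x)$ in the Hilbert space $Y_\infty$, and
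\[
E_x(y)\ge E_x(\Theta(x))+\|y-\Theta(x)\|^2 .
\]
Add this inequality at $(x,\Theta(x'))$ and at $(x',\Theta(x))$. Since $|E_x-E_{x'}|\le\beta\|x-x'\|$, we get $\|\Theta(x)-\Theta(x')\|^2\le\beta\|x-x'\|$. Equivariance follows from $E_{hx}(hy)=E_x(y)$ and uniqueness.

\emph{Universality.} Apply Step~1 to the graph $\Gamma$ of the target and put $\beta=4B\Lambda$. Let $(x,y)\in\Gamma$, $(a,b)\in GT$ and $t=\|y-b\|\le2B$. If $t>2\eps$, then \eqref{eq:rel} gives
\[
t^2-4\eps^2\le2t\,(t-2\eps)\le\beta\|x-a\| .
\]
Thus $E_x(\Theta(x))\le E_x(y)\le4\eps^2$. Taking $(a,b)\in GT$ within $\eta$ of $(x,y)$ yields $\|\Theta(x)-y\|\le(4\eps^2+\beta\eta)^{1/2}+\eta$, which is at most $3\eps$ for small $\eta$.

\emph{The fibre condition.} Continuity and equivariance give $\Theta(x)\in Y[x]$. Under (F), every template map is therefore a model. Conversely, let $x\in X(n)$ and $y\in Y[x]$. The orbit $Gx$ is orbit-compact, and $\Phi(hx):=hy$ is well defined and continuous by the definition of $Y[x]$. Every model sends $x$ into the closed subspace $Y(n)$. If models approximate $\Phi$, then $y\in Y(n)$.
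\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:exist}(b)]
Work in $\ell_\infty(\N^2)$, indexed by rows $k\ge1$ and columns $j\ge1$, and let $\preceq$ be $\le$. Let $G_n$ consist of the signed permutations of the positions in $[n]^2$ that preserve each row. Put $y(k,j)=2^{-k}$ and let $\one_k$ be the indicator of row $k$. Define
\[
Y(n):=\R y+\R^{[n]^2},\qquad X(n):=Y(n)+\operatorname{span}\{\one_1,\dots,\one_n\}.
\]
Both spaces are $G_n$-invariant, and $Y_\infty=\R y\oplus c_0(\N^2)$.

A point $x\in X(n)$ is fixed by every transposition of two positions that lie in the same row and outside $[n]^2$. If $ty+c\in Y[x]$ with $c\in c_0$, then $c$ is fixed by these transpositions too, so it vanishes outside $[n]^2$. Thus (F) holds.

Let $K=Gy$ and let $\Phi:K\to Y_\infty$ be the inclusion. Let $\Psi:X_\infty\to Y_\infty$ be continuous and equivariant. The points $x_k=\sum_{i<k}2^{-i}\one_i$ converge to $y$. Every sign change in row $k$ fixes $x_k$, so $\Psi(x_k)$ vanishes on row $k$. Its $y$-component is therefore zero, that is, $\Psi(x_k)\in c_0$. Hence $\Psi(y)\in c_0$, and the first row gives $\|\Psi(y)-\Phi(y)\|\ge1/2$.
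\qed
\end{proof}

\section{Specializations for Sets, Tensors and Graphs}\label{app:special}

We first prove Theorem~\ref{thm:tensors}. In each family, the spaces $\Omega^m_n$ and the random arrows will not depend on the tensor order, and (Arr) will hold for all large $m\succeq n$. It therefore suffices to construct the lift for one summand. Since $Z(n)$ is finite-dimensional, (Arr) can be checked one vector at a time.

\subsection{Duplication via sampling}\label{sec:dup}

An arrow $w:n\to N$ acts on $\mathsf D^k$ by $z\mapsto z\circ\bar w$, where $\bar w:[N]\to[n]$ has equal fibres and is applied to each index. Every such map $\bar w$ occurs. The adjoint of this action averages over fibres.

Let $\Omega^m_n$ be the set of maps $u:[m]\to[n]$ with the uniform measure, and let $w^\sharp u=\bar w\circ u$. For $j\in[m]^k$, put
\[
(\Delta z)(u)_j:=\begin{cases}z_{u(j_1),\dots,u(j_k)}&\text{if }j_1,\dots,j_k\text{ are distinct},\\0&\text{otherwise.}\end{cases}
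\]

\emph{(Nat).} The lift is natural by its definition. Given $\bar w\circ u$, the values $u(j_t)$ at distinct points are independent and uniform on their fibres. This proves \eqref{eq:cond}.

\emph{(Bd).} For distinct $j_1,\dots,j_k$, the tuple $u(j)$ is uniform on $[n]^k$. Hence $C=1$.

\emph{(Arr).} Let $n$ divide $m$. We can turn $u$ into a map $\bar w_u$ with equal fibres by changing
\[
c(u)=\tfrac12\textstyle\sum_i\big||u^{-1}(i)|-m/n\big|
\]
of its values. Each fibre size has variance at most $m/n$, so $\E c\le\sqrt{nm}$. The arrays $(\Delta z)(u)$ and $z\circ\bar w_u$ agree outside a fraction $(k^2+kc(u))/m$ of the tuples. Their mean square distance is at most $4\max_iz_i^2\,(k^2/m+k\sqrt{n/m})$, which tends to zero.

\paragraph{The resulting architecture.}
For outputs of order $l$, computing the adjoint gives
\begin{equation}\label{eq:R}
(Rf)_i=m^{-l}\sum_{j\in[m]^l\text{ distinct}}\E[f(u)_j\mid u(j)=i].
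\end{equation}
An element of $X_\downarrow(n)$ is a tensor of order $m$ with $\dim X(m)$ channels. So a sketch network consists of a replication layer, a pointwise ReLU network and an averaging layer, and it costs $n^m$ evaluations of $g$. It is an equivariant graph network \cite{Maron} with layers of the kind used in \cite{HJ}. Theorem~\ref{thm:tensors} thus makes these existing architectures universal for equivariant maps in $L^2$.

\subsection{Zero-padding via hashing}

An arrow $w:n\to N$ relabels entries along an injection $\bar w:[n]\to[N]$, and the adjoint restricts to its image. Splitting index tuples by their equality pattern writes $\mathsf P^k$ as an orthogonal sum of functors of arrays indexed by $s$-tuples with distinct entries, $s\le k$. We treat one such functor, using a centred variant of the count sketch \cite{CCF}.

Let $\Omega^m_n$ be the set of maps $u:[n]\to[m]$ with the uniform measure, and let $w^\sharp u=u\circ\bar w$. The vectors $\xi_i:=e_{u(i)}-\one/m\in\R^m$ are independent and centred, with norm at most one. Put
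\[
(\Delta z)(u):=Q\sum_{i_1,\dots,i_s\text{ distinct}}z_i\;\xi_{i_1}\otimes\dots\otimes\xi_{i_s},
\]
where the orthogonal projection $Q$ keeps the entries with distinct indices.

\emph{(Nat).} The lift is natural by its definition. Conditioning on $u\circ\bar w$ removes exactly the terms with an index outside the image of $\bar w$. This proves \eqref{eq:cond}.

\emph{(Bd).} The expectation of $\prod_t\langle\xi_{i_t},\xi_{i'_t}\rangle$ has absolute value at most one. It vanishes unless $i'$ is a rearrangement of $i$, since otherwise some centred vector occurs exactly once. Hence $\E\|\Delta z\|^2\le s!\,\|z\|^2$.

\emph{(Arr).} For $m\ge n$, let $\bar w_u=u$ if $u$ is injective, and $w_u=\iota$ otherwise. The second case has probability at most $n^2/m$. We have $\|\xi_i-e_{u(i)}\|=m^{-1/2}$. So for a standard basis array $z$, the distance $\|(\Delta z)(u)-w_uz\|$ is at most $sm^{-1/2}$ in the first case and at most $2$ in the second.

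\subsection{Orthogonal embeddings via Gaussian projection}

An arrow $w:n\to N$ acts on $\mathsf O^k$ by $\bar w^{\otimes k}$ for a linear isometry $\bar w:\R^n\to\R^N$. Let $\Omega^m_n$ consist of the $m\times n$ matrices $S$ with independent $N(0,1/m)$ entries, and let $w^\sharp S=S\bar w$. With an independent copy $S'$ of $S$ and $U:=S+\mathrm iS'$, put
\[
(\Delta z)(S):=\E_{S'}\big[U^{\otimes k}z\big].
\]
This is the Wick power of $S$ \cite{Janson} applied to $z$. It is real because $S'$ has the law of $-S'$.

\emph{(Nat).} The lift is natural because $U\bar w=S\bar w+\mathrm iS'\bar w$. Let $P=\bar w\bar w^\top$. The matrix $U(I-P)$ is independent of $UP$, and its law is invariant under multiplication by complex numbers of modulus one. Hence every term of $(UP+U(I-P))^{\otimes k}$ that contains it has conditional mean zero given $UP$. The remaining term is $(U\bar w)^{\otimes k}(\bar w^\top)^{\otimes k}$, which proves \eqref{eq:cond}.

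\emph{(Bd).} Let $U':=S+\mathrm iS''$ with a further independent copy $S''$, and extend the inner product bilinearly. Then $\E\|\Delta z\|^2=\E\langle U^{\otimes k}z,U'^{\otimes k}z\rangle$. The covariances are
\[
\E[U_{ai}U_{bj}]=\E[U'_{ai}U'_{bj}]=0,\qquad \E[U_{ai}U'_{bj}]=\E[U_{ai}S_{bj}]=\delta_{ab}\delta_{ij}/m .
\]
Wick's formula expands a Gaussian moment as a sum over pairings, and only pairings that match each $U$ with a $U'$ survive. Let $\mathrm{cyc}(\pi)$ be the number of cycles of $\pi$, and let $\pi$ act by permuting tensor factors. Then
\begin{equation}\label{eq:wick}
\E\|\Delta z\|^2=\sum_{\pi\in\mathfrak S_k}m^{\mathrm{cyc}(\pi)-k}\langle z,\pi z\rangle\le k!\,\|z\|^2 .
\end{equation}

\emph{(Arr).} For $m\ge n$, let $\bar w_S=S(S^\top S)^{-1/2}$. As $m\to\infty$ with $n$ fixed, $\|S-\bar w_S\|\le\|S^\top S-I\|\to0$ in every $L^p$, $p<\infty$. Hence $S^{\otimes k}z-w_Sz\to0$ in $L^2$, and $\E\|S^{\otimes k}z\|^2\to\|z\|^2$. The same pairings show that $\E\langle\Delta z,S^{\otimes k}z\rangle$ equals the sum in \eqref{eq:wick}, and this sum tends to $\|z\|^2$. Therefore
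\[
\E\|\Delta z-S^{\otimes k}z\|^2=\E\|S^{\otimes k}z\|^2-\E\|\Delta z\|^2\longrightarrow0 .
\]

\subsection{Other exponents and point clouds}

The Mazur map $M$ is a homeomorphism $L^p\to L^2$ over any measure space \cite[Ch.~9]{BL}. It acts entrywise and fixes zero, so it and its inverse commute with duplication and zero-padding. Given $K$ and $\Phi$, approximate $M\Phi M^{-1}$ on the orbit-compact set $M(K)$ by a sketch network $\Psi$. Lemma~\ref{lem:compact}(ii), applied to $M^{-1}$ near $M\Phi(K)$, shows that $M^{-1}\Psi M$ approximates $\Phi$ uniformly on $K$. This completes the proof of Theorem~\ref{thm:tensors}.

\begin{corollary}[Point clouds]
In Theorem~\ref{thm:tensors}, let a compact group $H$, such as $\mathrm O(d)$, act linearly and continuously on channels of the same type. If $K$ is $H$-invariant and $\Phi$ is also $H$-equivariant, then $\Phi$ is a uniform limit on $K$ of $H$-equivariant models.
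\end{corollary}

\begin{proof}
The action of $H$ commutes with all arrows. Replace an approximating model $\Psi$ by $x\mapsto\int_Hh^{-1}\Psi(hx)\,dh$. This is an $H$-equivariant model, and the error grows by at most the largest operator norm of an element of $H$ on $Y_\infty$.
\qed
\end{proof}

\subsection{Sparse graphs via the projection layer}

The next lemma is a weak regularity lemma in the convex form familiar from \cite{Gowers}. Grothendieck's inequality is used in a similar way on sparse graphs in \cite{GV}. What matters here is that the regularization is natural and continuous.

\begin{lemma}[Natural regularization]\label{lem:proj}
Arrows preserve $\|\cdot\|_*$, and $\Pi_r$ is natural. For matrices $A,A'$ of the same size,
\begin{align}
\|\Pi_rA-\Pi_rA'\|_2^2&\le2r\,\|A-A'\|_*,\label{eq:holder}\\
\|A-\Pi_rA\|_*&\le\|A-A'\|_*+\|A'\|_2^2/(4r).\label{eq:reg}
\end{align}
Consequently $\Pi_r$ is a uniformly continuous model from $\Cut$ to $\mathsf D^2$. As $r\to\infty$, $J\Pi_r$ tends to the identity uniformly on every orbit-compact subset of $\Cut_\infty$.
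\end{lemma}

\begin{proof}
An arrow $w$ maps $\mathcal M_n$ into $\mathcal M_N$, by duplicating the vectors $u_i,v_j$. Its adjoint $w^*$ maps $\mathcal M_N$ into $\mathcal M_n$, by averaging them. Since $w^*w=\mathrm{id}$, we get $w^*\mathcal M_N=\mathcal M_n$ and $\|wA\|_*=\|A\|_*$.

The point $P=\Pi_rA$ is characterized within $r\mathcal M_n$ by
\begin{equation}\label{eq:vi}
\langle A-P,W-P\rangle\le0\qquad(W\in r\mathcal M_n).
\end{equation}
For $W\in r\mathcal M_N$, we have $\langle wA-wP,W-wP\rangle=\langle A-P,w^*W-P\rangle\le0$. Hence $\Pi_rwA=wP$.

Let $P'=\Pi_rA'$. Adding \eqref{eq:vi} for $A$ with $W=P'$ and for $A'$ with $W=P$ gives $\|P-P'\|_2^2\le\langle A-A',P-P'\rangle$. Since $P-P'\in2r\mathcal M_n$, this proves \eqref{eq:holder}. Next, \eqref{eq:vi} says that $P$ maximizes $\langle A-P,\cdot\rangle$ over $r\mathcal M_n$. Therefore
\[
r\|A-P\|_*=\langle A-A',P\rangle+\langle A',P\rangle-\|P\|_2^2\le r\|A-A'\|_*+\tfrac14\|A'\|_2^2 ,
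\]
which is \eqref{eq:reg}. By continuity, \eqref{eq:reg} holds for all $A\in\Cut_\infty$ and all $A'$ of finite size. For an orbit-compact set, take $T$ from Lemma~\ref{lem:compact}(i). On that set, $\|A-J\Pi_rA\|_*\le\eta+\max_{a\in T}\|a\|_2^2/(4r)$, and $\eta$ was arbitrary.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:graphs}(a)]
The maps in question are compositions of uniformly continuous models. Lemma~\ref{lem:proj} applies to direct sums, one summand at a time. Fix $K$, $\Phi$ and $\eps$. Since $\Phi(K)$ is orbit-compact, there is $s$ such that $\Phi':=\Pi_s\Phi\in\EqvCont(K,Y')$ satisfies $\|J\Phi'-\Phi\|\le\eps$ on $K$. Lemma~\ref{lem:compact}(iii) gives $\Lambda$ with
\[
\|\Phi'(x)-\Phi'(x')\|\le\eps+\Lambda\|x-x'\|\qquad(x,x'\in K).
\]
Choose $r$ such that $\|x-J\Pi_rx\|\le\eps/(2\Lambda)$ on $K$. Then $\|x-x'\|\le\eps/\Lambda+\|\Pi_rx-\Pi_rx'\|$ for $x,x'\in K$. Hence the orbit-compact set
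\[
\Gamma:=\{(\Pi_rx,\Phi'(x)):x\in K\}\subseteq X'_\infty\times Y'_\infty
\]
is $2\eps$-functional. Proposition~\ref{prop:fit} with $C=1$ gives $\Psi$ with $\|\Psi\Pi_r-\Phi'\|\le16\eps$ on $K$. Thus $\|J\Psi\Pi_r-\Phi\|\le17\eps$ on $K$.
\qed
\end{proof}

\subsection{Dense graphs via homomorphism densities}

We use two sampling estimates \cite[Lemmas 10.6 and 10.11]{Lovasz}. Each holds with probability $1-o(1)$ as $m\to\infty$, and all $o(1)$ terms are uniform in the data.
\begin{itemize}
\item For a symmetric kernel $U$ with values in $[-1,1]$, the matrix of its values on $m$ independent uniform points has cut norm at most $\|U\|_\square+o(1)$.
\item Rounding the entries of a symmetric $[0,1]$-valued $m\times m$ matrix independently to the edges of a simple graph moves it by $o(1)$ in the cut norm.
\end{itemize}
Diagonal entries contribute at most $1/m$ to either estimate.

\begin{proof}[of Theorem~\ref{thm:graphs}(b)]
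If $Y=\Cut$, replace $\Phi$ by $\Pi_s\Phi$ for large $s$. So let $Y=\mathsf D^l$. Apply Steps~1--3 to the graph of $\Phi$, with $X=\Cut$ and the sampling sketch for $Y$. Using block averages in Lemma~\ref{lem:compact}(i), we may assume that the inputs $a$ in $T$ are graphons. We may take for $m$ any large multiple of $n$.

Let $x\in\Cut(N)$ be a graphon, $N\succeq n$. Given $u\in\Omega^m_N$, let $\zeta$ be the adjacency matrix of the random graph on $[m]$ with independent edges of probabilities $x_{u(s)u(t)}$. Put
\[
\Psi(x):=R\,\E[g(\zeta)\mid u].
\]
The conditional expectation is a multilinear polynomial in the entries $x_{u(s)u(t)}$, $s<t$, with coefficients independent of $N$. By \eqref{eq:R}, $\Psi$ is a linear combination of rooted homomorphism densities. In particular, it is equivariant.

For $(a,b)\in T$, we have
\[
\|\zeta-\hat wa\|_*\le8\|\zeta-\Delta x\|_\square+8\|\Delta(x-a)\|_\square+\|\Delta a-\hat wa\|_2 .
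\]
All three terms are bounded. By the two estimates and Section~\ref{sec:dup}, the $L^2$ norm of the sum is at most $8\|x-a\|_*+\eta$ for large $m$, uniformly in $x$ and $N$. Lemma~\ref{lem:retract} gives
\[
\|\Psi(x)-b\|\le7\eps+\Lambda'\big(8\|x-a\|_*+\eta\big)+\eta .
\]
Rooted densities are continuous from $L^1$ to $L^2$ on graphons, so this bound extends to all graphons $x$. As in Step~4, the error on $K$ is at most $7\eps+(9\Lambda'+2)\eta$, which is at most $8\eps$ for small $\eta$.
\qed
\end{proof}

\subsection{Feed-forward networks fail on sparse graphs}

We combine expanders with Hanf's locality argument \cite[Ch.~4]{Libkin}. By \cite{LPS}, there are $d_t$-regular graphs $H_t$ on $n_t$ vertices such that the degree and the girth tend to infinity, and all adjacency eigenvalues except the largest have absolute value at most $2\sqrt{d_t}$.

\begin{proof}[of Theorem~\ref{thm:graphs}(c)]
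\emph{The target.} Put $\Phi(A):=2\max_{s\in[0,1]^n}\langle A,s(\one-s)^\top\rangle$. Averaging $s$ over fibres shows that $\Phi$ is natural. It is $2$-Lipschitz because $s(\one-s)^\top\in\mathcal M_n$. If $A$ has zero diagonal, the maximum is attained on $\{0,1\}^n$. So on a normalized adjacency matrix, $\Phi$ is the fraction of edges in a maximum cut.

\emph{The graphs.} Let $H_t^+$ be two disjoint copies of $H_t$, and let $H_t^-$ be its bipartite double cover. Both are $d_t$-regular on $2n_t$ vertices, with girth at least that of $H_t$. If $A_t$ is the normalized adjacency matrix of $H_t$, theirs are
\[
A_t^\pm=E^\pm\otimes A_t,\qquad E^+=\begin{pmatrix}2&0\\0&2\end{pmatrix},\quad E^-=\begin{pmatrix}0&2\\2&0\end{pmatrix}.
\]
At size $n$ we have $\|A\|_*\le\|A\|_{\mathrm{op}}/n$. The eigenvalue bound therefore gives $\|A_t^\pm-E^\pm\|_*\le2/\sqrt{d_t}$ in $\Cut_\infty$. Hence the orbits of the $A_t^\pm$ and of $E^\pm$ form an orbit-compact set, and
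\[
\Phi(A_t^+)\to\Phi(E^+)=\tfrac12,\qquad\Phi(A_t^-)\to\Phi(E^-)=1 .
\]
Replace every vertex of $H_t^\pm$ by $q_t$ copies. This changes neither the point of $\Cut_\infty$ nor the edge density, which exceeds $\rho_{2n_tq_t}$ for large $q_t$. These blow-ups form our family. It remains to show that a feed-forward network gives the two blow-ups the same output for all large $t$, since its error on one of them is then at least $1/4-o(1)$.

\emph{Locality.} Let $i,i'$ be vertex tuples, each lying in $H_t^+$ or in $H_t^-$. Write $i\sim_ri'$ if their induced $r$-neighbourhoods are isomorphic by a map taking $i$ to $i'$. Suppose that the girth exceeds $2r+1$ and that $i\sim_{3r+1}i'$. We claim that there is a bijection $f$ between the vertex sets with $(i,v)\sim_r(i',f(v))$ for all $v$.

Let $f$ agree with the given isomorphism on the vertices within distance $2r+1$ of $i$, and extend it arbitrarily. For those vertices, the isomorphism restricts to the required one. For any other $v$, the $r$-ball around $v$ is a $d_t$-regular tree of depth $r$ that neither meets nor is adjacent to the $r$-neighbourhood of $i$. The same holds for $f(v)$ and $i'$. This proves the claim, including for empty tuples.

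In the blow-ups, write $i\approx_ri'$ if the tuples have the same equality pattern and their projections are related by $\sim_r$. The bijection $f$ lifts to a bijection taking $i$ to $i'$, so the claim also holds for $\approx_r$.

Call a feature tensor \emph{$r$-local} if it takes equal values on $\approx_r$-related tuples. The input is $0$-local, and pointwise layers preserve $r$-locality. An affine equivariant layer is a sum of maps $z\mapsto\big(c(i)+\sum_jc(i,j)z_j\big)_i$ whose coefficients depend only on equality patterns, since these patterns are the orbits of the symmetric group. Apply the claim once for each entry of $j$. If $i\approx_{r'}i'$, where $r'$ depends only on $r$ and the order, we obtain a bijection $j\mapsto j'$ with $(i,j)\approx_r(i',j')$. So the layer sends $r$-local tensors to $r'$-local ones when the girth is large enough.

The order and depth are bounded, so for large $t$ this applies to every layer. The output is indexed by the empty tuple, and it is therefore the same on both graphs.
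\qed
\end{proof}

\end{document}
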